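\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Ot}{\mathsf O_{\mathrm t}(r)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Strict-Saddle Landscapes from Function Values\\ in Low-Tubal-Rank Tensor Sensing}
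\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Agyei-Kodie, Huang, Li and Liang that balanced low-tubal-rank tensor sensing has a quantitative strict-saddle landscape when the tubal restricted isometry constant $\delta$ is below $1/5$. All constants are retained. The proof uses only that the objective is a quartic polynomial whose values lie within a factor $1\pm\delta$ of the fully observed objective. It needs no formula for the gradient or the Hessian and no symmetric lifting. We also recover their multi-rank dichotomy, and a variant of the proof raises $1/5$ to $11/35$.
\end{abstract}

\section{Introduction}

Low-rank structure makes it possible to recover a large array from few linear measurements. For third-order tensors, one useful notion of rank is the tubal rank of the t-product \cite{kilmer}. A tensor $\cX_\star$ of tubal rank $r$ is a t-product $\cU\cV^*$ of two factors of width $r$. Given measurements $\cM(\cX_\star)$, one can look for the factors by minimizing the balanced objective
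\begin{equation}\label{eq:f}
f(\cU,\cV):=\frac12\|\cM(\cU\cV^*-\cX_\star)\|^2+\frac18\|\cU^*\cU-\cV^*\cV\|^2 .
\end{equation}

Agyei-Kodie, Huang, Li and Liang \cite{source} proved that $f$ has no spurious local minima, and has an explicit strict-saddle property, if $\cM$ has tubal restricted isometry constant $\delta<1/5$. Their proof adapts the matrix argument of Ge, Jin and Zheng \cite{ge}. It computes the derivatives of both terms of $f$ and compares the resulting expressions with those of a lifted symmetric problem.

\medskip
\noindent{\bf A motivating example.}
Suppose that $p(t)=at^2+bt^3+ct^4$, with $c>0$, has a local minimum at $t=1$. Then $p'(t)=4ct(t-\tau)(t-1)$ for some $\tau\le1$, and integration gives
\[
p(1)=\frac{(2\tau-1)c}{3}\le\frac c3 .
\]
A local minimum of a quartic can therefore be excluded just by showing that its value is too high compared with the leading coefficient.

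This suggests a question: \emph{does the landscape theorem follow from bounds on the values of $f$ alone?} We show that it does. Join a solution, at $t=0$, to the point under study, at $t=1$, by a line. If $\cM$ is the identity and the solution is suitably chosen, the value at $t=1$ is at least half the leading coefficient. A restricted isometry changes each of these two numbers by a factor between $1-\delta$ and $1+\delta$. Local minima are thus excluded when $(1-\delta)/2>(1+\delta)/3$, which is the condition $\delta<1/5$.

\subsection{Related work}

\noindent{\bf Factorized low-tubal-rank recovery.}
Theorems~\ref{thm:global} and~\ref{thm:local} below, for the objective \eqref{eq:f}, are due to \cite{source}. Chen and Zhang \cite{chen} study local convergence of gradient descent for the same model. Their Lemma~4.1 is a lifted form of the elementary expansion \eqref{eq:expand}.

\medskip
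\noindent{\bf Low-rank matrix landscapes.}
Spurious local minima were excluded under restricted isometry in \cite{bhojanapalli} for positive semidefinite matrices and in \cite{park,zhu} for rectangular ones. The sharp threshold for exact second-order critical points is $1/2$; see \cite{zhang} for the semidefinite case and \cite{mcraezhang} for the rectangular case. For exactly parameterized matrix problems, \cite{zbl} proves a strict-saddle property when $\delta<1/3$, with parameters that depend on the spectrum of the target. These sharper matrix thresholds take considerably longer arguments.

\medskip
\noindent{\bf The closest earlier proof.}
The simplest earlier route we know to a quantitative result is that of \cite{ge}, as carried out for tensors in \cite{source}. It has four stages: a Procrustes alignment, an inequality for lifted Gram matrices, a Hessian identity obtained by differentiating the residuals, and block identities that transfer the positive and the negative Hessian terms to the lifted problem.

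We keep the test direction of \cite{ge}, which joins the current point to an aligned solution. Our two lemmas also have counterparts there. Lemma~\ref{lem:height} plays the role of the first inequality of \cite[Lemma~6]{ge}, and Lemma~\ref{lem:quartic}, written out for a least-squares loss, gives the identity of \cite[Lemma~7]{ge}. McRae \cite[Lemma~2.2]{mcrae} derives a variant of that identity, again by expanding the derivatives.

The simplification comes from comparing $f$ with the fully observed objective as a function, before any differentiation. The Hessian computation becomes a check on three monomials. The Gram inequality and all the block identities are replaced by one lower bound on the fully observed objective, and the lifted problem never appears.

\subsection{Main contributions}

\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item We prove the global landscape theorem of \cite{source}, with its constants and for every multi-rank, in about a page. The proof applies to any quartic polynomial within a factor $1\pm\delta$ of the fully observed objective.
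\item Keeping one discarded square gives the uniform-rank half of the local dichotomy of \cite{source}, without appeal to an external Procrustes estimate.
\item Evaluating the quartic at $t=6/5$ instead of $t=1$ extends the global theorem to $\delta<11/35$.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation and the model. Section~\ref{sec:global} contains the whole proof of the main theorem. Sections~\ref{sec:local} and~\ref{sec:larger} give the two by-products, which that proof does not use. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Setup}\label{sec:prelim}

\subsection{Notation and the t-product}

All tensors are real and have third dimension $n_3$. We write $\widehat\cY^{(k)}$ for the $k$-th frontal slice of the unnormalized Fourier transform of $\cY$ along the third mode. The t-product, written here by juxtaposition, multiplies these slices. The t-adjoint $\cY^*$ takes their conjugate transposes, and the tubal rank is the largest of their ranks. The Frobenius inner product is
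\[
\ip{\cY}{\cZ}=\frac1{n_3}\sum_{k=1}^{n_3}\operatorname{Re}\operatorname{tr}\bigl(\widehat\cY^{(k)H}\widehat\cZ^{(k)}\bigr),
\]
and $\|\cdot\|$ is the Frobenius or Euclidean norm. The identity $\cI$ has all Fourier slices equal to $I_r$, so $\|\cI\|^2=r$. The group $\Ot$ consists of the $r\times r\times n_3$ tensors with unitary Fourier slices. We write $\cC\succeq0$ if every Fourier slice of $\cC$ is Hermitian positive semidefinite.

We use four textbook matrix facts, which carry over to tensors slice by slice.
\begin{enumerate}[label=(P\arabic*),leftmargin=3em,itemsep=0pt]
\item Cyclicity of the trace: $\ip{\cU\cV^*}{\cY\cZ^*}=\ip{\cY^*\cU}{\cZ^*\cV}$.
\item If $\cH\succeq0$ and $\cC\succeq0$, then $\ip{\cH}{\cC}\ge0$.
\item Cauchy--Schwarz: if $\cD$ has width $r$, then $\|\cD\|^2=\ip{\cI}{\cD^*\cD}\le\sqrt r\,\|\cD^*\cD\|$.
\item Polar decomposition: every $r\times r\times n_3$ tensor equals $\cQ\cC$ with $\cQ\in\Ot$ and $\cC\succeq0$.
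\end{enumerate}
In (P4), take conjugate factors at paired frequencies and real factors at self-conjugate ones, so that $\cQ$ and $\cC$ are real.

\subsection{Low-tubal-rank tensor sensing}

Let $\cX_\star\in\mathbb R^{n_1\times n_2\times n_3}$ have tubal rank $r\ge1$. Take conjugate-symmetric SVDs $\widehat\cX_\star^{(k)}=L_k\Sigma_kR_k^H$ with $\Sigma_k$ of size $r\times r$, possibly singular. Let $\cU_\star$ and $\cV_\star$ have Fourier slices $L_k\Sigma_k^{1/2}$ and $R_k\Sigma_k^{1/2}$. The solution orbit is the compact set
\[
\cS_\star:=\{(\cU_\star\cQ,\cV_\star\cQ):\cQ\in\Ot\}.
\]
Every $(\cA_U,\cA_V)\in\cS_\star$ satisfies $\cA_U\cA_V^*=\cX_\star$ and $\cA_U^*\cA_U=\cA_V^*\cA_V$.

\begin{definition}[t-RIP]
A linear map $\cM:\mathbb R^{n_1\times n_2\times n_3}\to\mathbb R^m$ has the $(s,\delta)$-t-RIP if
$(1-\delta)\|\cZ\|^2\le\|\cM(\cZ)\|^2\le(1+\delta)\|\cZ\|^2$
whenever $\cZ$ has tubal rank at most $s$.
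\end{definition}

For $\cU\in\mathbb R^{n_1\times r\times n_3}$ and $\cV\in\mathbb R^{n_2\times r\times n_3}$, the \emph{fully observed objective} is
\[
g(\cU,\cV):=\frac12\|\cU\cV^*-\cX_\star\|^2+\frac18\|\cU^*\cU-\cV^*\cV\|^2 .
\]
Since $\cU\cV^*-\cX_\star$ has tubal rank at most $2r$, the $(2r,\delta)$-t-RIP implies
\begin{equation}\label{eq:sandwich}
(1-\delta)\,g\le f\le(1+\delta)\,g .
\end{equation}
This is our only use of the t-RIP.

\subsection{Product-space geometry}

A pair $\cW=(\cU,\cV)$ is regarded as one tensor of size $(n_1+n_2)\times r\times n_3$, with $\cU$ stacked above $\cV$. Thus $\cA^*\cW=\cA_U^*\cU+\cA_V^*\cV$ for $\cA=(\cA_U,\cA_V)$. Put $\cW_\star:=(\cU_\star,\cV_\star)$ and $d(\cW):=\min_{\cA\in\cS_\star}\|\cW-\cA\|$.

\begin{definition}
For $\epsilon,\gamma,\zeta>0$, the function $f$ is \emph{$(\epsilon,\gamma,\zeta)$-strict saddle relative to $\cS_\star$} if at each $\cW$ we have $\|\nabla f(\cW)\|\ge\epsilon$, or $\lambda_{\min}(\nabla^2f(\cW))\le-\gamma$, or $d(\cW)\le\zeta$.
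\end{definition}

\section{Main Results}

\subsection{Global Strict-Saddle Landscape under t-RIP}\label{sec:global}

\begin{theorem}\label{thm:global}
Let $0\le\delta<1/5$. Let $f$ be the objective \eqref{eq:f} for a map $\cM$ with the $(2r,\delta)$-t-RIP or, more generally, any real polynomial of degree at most four that satisfies \eqref{eq:sandwich}.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The global minimizers of $f$ are exactly the points of $\cS_\star$.
\item At each critical point $\cW\notin\cS_\star$,
\[
\lambda_{\min}\bigl(\nabla^2f(\cW)\bigr)\le-\frac{1-5\delta}{8r}\,d(\cW)^2<0 .
\]
So all nonglobal critical points are strict saddles, and all local minima are global.
\item The function $f$ is $(\epsilon,\gamma,\zeta)$-strict saddle relative to $\cS_\star$ whenever $\epsilon,\gamma,\zeta>0$ and
$\gamma+\frac{4\epsilon}{\zeta}\le\frac{1-5\delta}{8r}\zeta^2$.
For any $\epsilon>0$, an admissible choice is
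\[
\zeta=\Bigl(\frac{64r\epsilon}{1-5\delta}\Bigr)^{1/3},\qquad
\gamma=\Bigl(\frac{(1-5\delta)\epsilon^2}{r}\Bigr)^{1/3}.
\]
\end{enumerate}
\end{theorem}

The proof combines a lower bound on $g$ with the quantitative form of the motivating example.

\subsubsection{A lower bound on the fully observed objective}

\begin{lemma}\label{lem:height}
Let $\cA\in\cS_\star$. For every $\cW=(\cU,\cV)$,
\begin{equation}\label{eq:expand}
8g(\cW)=\|\cW^*\cW\|^2+\|\cA^*\cA\|^2-8\ip{\cA_U^*\cU}{\cA_V^*\cV}.
\end{equation}
If $\cC:=\cA^*\cW\succeq0$, then $\cD:=\cW-\cA$ satisfies
\begin{equation}\label{eq:height}
16g(\cW)\ge\|\cD^*\cD\|^2\ge\|\cD\|^4/r .
\end{equation}
\end{lemma}

\begin{proof}
By (P1), $\|\cU\cV^*\|^2=\ip{\cU^*\cU}{\cV^*\cV}$, so
\[
4\|\cU\cV^*\|^2+\|\cU^*\cU-\cV^*\cV\|^2=\|\cU^*\cU+\cV^*\cV\|^2=\|\cW^*\cW\|^2 .
\]
At $\cW=\cA$ this reads $4\|\cX_\star\|^2=\|\cA^*\cA\|^2$. The remaining term of $8g(\cW)$ is $-8\ip{\cU\cV^*}{\cA_U\cA_V^*}$, and (P1) gives \eqref{eq:expand}.

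Now apply $2\|x\|^2+2\|y\|^2\ge\|x+y\|^2$ to the first two terms of \eqref{eq:expand}, and $4\ip xy\le\|x+y\|^2$ to the third. Since $\cW^*\cW+\cA^*\cA=\cD^*\cD+2\cC$ and $\cA_U^*\cU+\cA_V^*\cV=\cC$, we get
\begin{equation}\label{eq:squares}
16g(\cW)\ge\|\cD^*\cD+2\cC\|^2-4\|\cC\|^2=\|\cD^*\cD\|^2+4\ip{\cD^*\cD}{\cC}.
\end{equation}
Then (P2) and (P3) give \eqref{eq:height}.
\end{proof}

\subsubsection{The one-variable identity}

\begin{lemma}\label{lem:quartic}
If $p(t)=at^2+bt^3+ct^4$, then $p''(1)=4p'(1)-6p(1)+2c$.
\end{lemma}

\begin{proof}
Both sides equal $2a+6b+12c$.
\end{proof}

\subsubsection{Proof of the global landscape theorem}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
By \eqref{eq:sandwich}, $f$ is nonnegative and vanishes on $\cS_\star$. Fix $\cW\notin\cS_\star$. Write $\cW_\star^*\cW=\cQ\cC$ as in (P4), and put $\cA:=\cW_\star\cQ\in\cS_\star$ and $\cD:=\cW-\cA$. Then $\cA^*\cW=\cC\succeq0$ and $\|\cD\|\ge d(\cW)>0$. By \eqref{eq:sandwich} and \eqref{eq:height}, $f(\cW)>0$. This proves (i).

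The polynomial $p(t):=f(\cA+t\cD)$ is nonnegative and vanishes at $0$, so it has the form $at^2+bt^3+ct^4$. By \eqref{eq:expand}, $g(\cA+t\cD)/t^4\to\|\cD^*\cD\|^2/8$ as $t\to\infty$. Using \eqref{eq:sandwich} at $t=1$ and as $t\to\infty$, and then \eqref{eq:height}, we find
\begin{equation}\label{eq:values}
p(1)\ge(1-\delta)g(\cW),\qquad
c\le\frac{1+\delta}{8}\|\cD^*\cD\|^2\le2(1+\delta)g(\cW).
\end{equation}
Since $p'(1)=\ip{\nabla f(\cW)}{\cD}$, Lemma~\ref{lem:quartic} yields
\begin{equation}\label{eq:master}
\lambda_{\min}\bigl(\nabla^2f(\cW)\bigr)\|\cD\|^2\le p''(1)\le4\|\nabla f(\cW)\|\,\|\cD\|-2(1-5\delta)g(\cW).
\end{equation}
Divide by $\|\cD\|^2$, and use $g(\cW)\ge\|\cD\|^4/(16r)$ and $\|\cD\|\ge d(\cW)$:
\begin{equation}\label{eq:final}
\lambda_{\min}\bigl(\nabla^2f(\cW)\bigr)\le\frac{4\|\nabla f(\cW)\|}{d(\cW)}-\frac{1-5\delta}{8r}\,d(\cW)^2 .
\end{equation}
At a critical point this is (ii). For (iii), if $\|\nabla f(\cW)\|<\epsilon$ and $d(\cW)>\zeta$, the right side is less than $\frac{4\epsilon}{\zeta}-\frac{1-5\delta}{8r}\zeta^2\le-\gamma$. The stated choice is admissible because it has $\gamma=\frac{4\epsilon}{\zeta}=\frac{1-5\delta}{16r}\zeta^2$.
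\end{proof}

\begin{remark}
The polynomial $f$ need not be invariant under $\Ot$. For example, the theorem still holds if each squared entry in the balancing term of \eqref{eq:f} carries its own weight in $[1-\delta,1+\delta]$.
\end{remark}

\subsection{Multi-Rank-Dependent Landscape Geometry}\label{sec:local}

We next recover the second theorem of \cite{source}. Let $\rho_k$ be the rank of $\widehat\cX_\star^{(k)}$, and let $\sigma_\star$ be the least positive singular value of these slices. Put $\theta:=\sqrt2-1$. The tangent space of the orbit at $\cA$ is $T_\cA\cS_\star=\{\cA\cK:\cK^*=-\cK\}$.

\begin{theorem}\label{thm:local}
Let $f$ be the objective \eqref{eq:f}, where $\cM$ has the $(2r,\delta)$-t-RIP with $\delta<1/5$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Suppose that all $\rho_k$ equal $r$, and put $\mu:=(1-5\delta)\theta\sigma_\star$. Then $f$ is $(\epsilon,\gamma,\zeta)$-strict saddle relative to $\cS_\star$ whenever $\gamma+4\epsilon/\zeta\le\mu$, for instance when $\gamma=\mu/2$ and $\zeta=8\epsilon/\mu$. Moreover, $f\ge\frac12(1-\delta)\theta\sigma_\star d^2$ everywhere, and $\ker\nabla^2f(\cA)=T_\cA\cS_\star$ for each $\cA\in\cS_\star$.
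\item Suppose that some $\rho_k$ is less than $r$. For each $\cA\in\cS_\star$ there are a unit direction $\cZ\perp T_\cA\cS_\star$ and constants $\alpha,\beta>0$ such that, for all $t$,
\[
d(\cA+t\cZ)=|t|,\qquad f(\cA+t\cZ)=\alpha t^4,\qquad\|\nabla f(\cA+t\cZ)\|=\beta|t|^3 .
\]
Hence $T_\cA\cS_\star\subsetneq\ker\nabla^2f(\cA)$, and both local quadratic growth and the local Polyak--\L ojasiewicz inequality fail. For fixed $\gamma_0>0$, no radius $\zeta(\epsilon)=o(\epsilon^{1/3})$ makes $f$ $(\epsilon,\gamma_0,\zeta(\epsilon))$-strict saddle for all small $\epsilon$.
\end{enumerate}
\end{theorem}

Part (i) needs one of the squares discarded in Lemma~\ref{lem:height}. The resulting bound \eqref{eq:quadratic} is the analogue for $g$ of \cite[Lemma~5.4]{tu}, and the constant $\theta$ arises by completing a square as it does there.

\begin{lemma}\label{lem:refined}
Let $\cA\in\cS_\star$ and suppose that $\cC:=\cA^*\cW$ is self-adjoint. Put $\cD:=\cW-\cA$, $\cH:=\cD^*\cD$ and $\cT:=\cW^*\cW-\cA^*\cA$. Then
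\begin{equation}\label{eq:refined}
16g(\cW)\ge\|\cH\|^2+4\ip{\cH}{\cC}+\|\cT\|^2 .
\end{equation}
If also $\cC\succeq0$ and all $\rho_k$ equal $r$, then
\begin{equation}\label{eq:quadratic}
2g(\cW)\ge\theta\sigma_\star\|\cD\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The derivation of \eqref{eq:squares} used only $\cC=\cC^*$. Replacing its first inequality by the identity $2\|x\|^2+2\|y\|^2=\|x+y\|^2+\|x-y\|^2$ gives \eqref{eq:refined}.

The $k$-th Fourier slice of $\cA^*\cA$ is unitarily similar to $2\Sigma_k$. So if all $\rho_k$ equal $r$, then $\cH+2\cC-\cT=2\cA^*\cA\succeq4\sigma_\star\cI$. Pairing with $2\theta\cH$ gives
\[
8\theta\sigma_\star\|\cD\|^2\le2\theta\ip{\cH}{\cH+2\cC-\cT}
\le(2\theta+\theta^2)\|\cH\|^2+4\theta\ip{\cH}{\cC}+\|\cT\|^2 .
\]
This is at most $16g(\cW)$, because $2\theta+\theta^2=1$, $\theta<1$ and $\ip{\cH}{\cC}\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
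The gradient vanishes on $\cS_\star$. Differentiating it along the orbit shows that $T_\cA\cS_\star\subseteq\ker\nabla^2f(\cA)$ in both cases.

(i) For $\cW\notin\cS_\star$, choose $\cA$ as in the proof of Theorem~\ref{thm:global}. Then \eqref{eq:master} and \eqref{eq:quadratic} give $\lambda_{\min}(\nabla^2f(\cW))\le4\|\nabla f(\cW)\|/d(\cW)-\mu$, which implies the strict-saddle claim. The growth bound follows from \eqref{eq:sandwich} and \eqref{eq:quadratic}.

Now let $\cA\in\cS_\star$ be arbitrary and let $\cZ\perp T_\cA\cS_\star$. Then $\cA^*\cZ$ is orthogonal to all skew-adjoint tensors, so it is self-adjoint. Since $\cA^*\cA\succeq2\sigma_\star\cI$, we have $\cA^*(\cA+t\cZ)\succeq0$ for small $t$. By \eqref{eq:sandwich} and \eqref{eq:quadratic}, $2f(\cA+t\cZ)\ge(1-\delta)\theta\sigma_\star t^2\|\cZ\|^2$ for such $t$. The Hessian is thus positive definite on the normal space, and its kernel is $T_\cA\cS_\star$.

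(ii) We use the direction constructed in \cite{source}. The slice $\widehat\cA^{(k)}$ has rank $\rho_k<r\le n_1$. Choose nonzero vectors $u$ and $v$ with $\widehat\cA_U^{(k)H}u=0$ and $\widehat\cA^{(k)}v=0$, both real if $k$ is self-conjugate. Let $\cZ_U$ have Fourier slice $uv^H$ at $k$, its conjugate at the paired frequency, and zero elsewhere. Scale $\cZ:=(\cZ_U,0)$ to unit norm. Then $\cA^*\cZ=0$ and $\cA\cZ^*=0$.

The first relation makes $\cZ$ orthogonal to every $\cA\cK$, hence to $T_\cA\cS_\star$ and to every point of $\cS_\star$. So $d(\cA+t\cZ)=|t|$. At $(\cU,\cV)=\cA+t\cZ$, the two relations give $\cU\cV^*=\cX_\star$ and $\cB:=\cU^*\cU-\cV^*\cV=t^2\cZ^*\cZ$. At this point, therefore,
\[
f=\frac{t^4}{8}\|\cZ^*\cZ\|^2,\qquad
\nabla f=\frac12(\cU\cB,-\cV\cB)=\frac{t^3}{2}\cZ\cZ^*\cZ .
\]
Both coefficients are nonzero, since $\ip{\cZ}{\cZ\cZ^*\cZ}=\|\cZ^*\cZ\|^2>0$. It follows that $\nabla^2f(\cA)\cZ=0$, and that $f/d^2$ and $\|\nabla f\|^2/f$ tend to zero with $t$.

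Finally, take $t=(\epsilon/(2\beta))^{1/3}$. The gradient norm at $\cA+t\cZ$ is $\epsilon/2$. For small $\epsilon$, the least Hessian eigenvalue there exceeds $-\gamma_0$, by continuity and $\nabla^2f(\cA)\succeq0$. The strict-saddle property then forces $\zeta(\epsilon)\ge(\epsilon/(2\beta))^{1/3}$.
\end{proof}

\subsection{A Larger Isometry Constant}\label{sec:larger}

The comparison \eqref{eq:sandwich} holds along the whole line, so we may use it at a point other than $\cW$.

\begin{theorem}\label{thm:larger}
Let $f$ be as in Theorem~\ref{thm:global}, but assume only $0\le\delta<11/35$. Then $\cS_\star$ is the set of global minimizers, and every $\cW\notin\cS_\star$ satisfies
\[
\lambda_{\min}\bigl(\nabla^2f(\cW)\bigr)\le\frac{6\|\nabla f(\cW)\|}{d(\cW)}-\frac{11-35\delta}{40r}\,d(\cW)^2 .
\]
In particular, all local minima are global, and $f$ is $(\epsilon,\gamma,\zeta)$-strict saddle relative to $\cS_\star$ whenever $\gamma+\frac{6\epsilon}{\zeta}\le\frac{11-35\delta}{40r}\zeta^2$.
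\end{theorem}

\begin{proof}
Take $\cA,\cC,\cD$ and $p$ from the proof of Theorem~\ref{thm:global}. Part (i) of that theorem and \eqref{eq:values} needed only $\delta<1$. Put $\cH:=\cD^*\cD$ and $\cK:=\cA^*\cD=\cC-\cA^*\cA$. The tensor $\cA^*(\cA+t\cD)=\cC+(t-1)\cK$ is self-adjoint, so \eqref{eq:refined} applies at $\cA+t\cD$. Dropping $\ip{\cH}{\cC}\ge0$, we get for $t\ne0$
\begin{align*}
16\,g(\cA+t\cD)/t^2
&\ge t^2\|\cH\|^2+4(t-1)\ip{\cH}{\cK}+\|2\cK+t\cH\|^2\\
&=\bigl(2t^2-(2t-1)^2\bigr)\|\cH\|^2+\|2\cK+(2t-1)\cH\|^2 .
\end{align*}
At $t=6/5$ the right side is at least $\frac{23}{25}\|\cH\|^2$. In place of Lemma~\ref{lem:quartic}, use the identity
\[
p''(1)=6p'(1)-10\,\frac{p(6/5)}{(6/5)^2}+\frac{12}{5}\,c,
\]
whose two sides again equal $2a+6b+12c$. By \eqref{eq:sandwich} and \eqref{eq:values},
\[
p''(1)\le6p'(1)-\frac{23(1-\delta)-12(1+\delta)}{40}\|\cH\|^2
=6p'(1)-\frac{11-35\delta}{40}\|\cH\|^2 .
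\]
Apply (P3), divide by $\|\cD\|^2$ and use $\|\cD\|\ge d(\cW)$ to obtain the stated inequality. The last assertions follow from it as they did from \eqref{eq:final}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The global landscape theorem for balanced low-tubal-rank sensing follows from comparing one value of a univariate quartic with its leading coefficient. The sensing operator enters only through \eqref{eq:sandwich}, and the tensor algebra only through (P1)--(P4). We do not claim that $11/35$ is optimal. The matrix results \cite{zhang,mcraezhang} suggest the threshold $1/2$ for the objective \eqref{eq:f}, and we leave open whether an argument this short can reach it.

\end{document}
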